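# STEP SIZE THRESHOLDS OF THE TWO LAGRANGIAN-PPA CONTRACTION METHODS FOR INCOHERENT MATRIX COMPLETION

Claude

*Autonomous unpublished manuscript*

**Abstract:** You, Fu and He proposed a contraction method in two orders, primal-dual and dual-primal, under a common restriction $rs\ge\frac12\|A^TA\|$ on the proximal parameters. We determine how far this restriction can be relaxed on their matrix completion problem, where $\|A^TA\|=1$ and the starting point is zero. Let the $n\times n$ target be incoherent, with rank and condition number $n^{o(1)}$, and let $1/r$ be on the scale of its singular values. Let each entry be observed with probability $p\in[n^{-1+\nu},n^{-\nu}]$, with $\nu>0$ fixed. Then, with high probability, the two orders have different thresholds. The primal-dual method fails whenever $rs\le1/4$, and for $rs>1/4$ both methods need $\Omega(p^{-1/2})$ iterations. If $rs/p$ is any constant above $1/4$, the dual-primal method reaches relative error $\epsilon$ in $O(\log(1/\epsilon))$ iterations, for every $\epsilon$ down to a small negative power of $n$. Examples show that the threshold $p/4$ cannot be lowered. If $rs/p$ and $r\sigma_{\min}$ are large enough constants, the method converges to the exact solution at a linear rate independent of $n$ and $p$.

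**Key words:** *contraction methods, matrix completion, step size, lower bounds, convergence rate*

**Mathematics Subject Classification:** *90C25, 65K05, 15A83*

## 1 Introduction

Let $M\in\Re^{n\times n}$ be a low-rank matrix whose entries are known on an index set $\Pi$. Write $X_\Pi$ for the matrix that agrees with $X$ on $\Pi$ and vanishes elsewhere. We assume $M_\Pi\ne0$ and study

$$\min\{\|X\|_*\mid X_\Pi=M_\Pi\}.\tag{1.1}$$

For matrices, $\|\cdot\|_*$, $\|\cdot\|_2$ and $\|\cdot\|$ are the nuclear, spectral and Frobenius norms. The constraint operator $A$ satisfies $A^TAX=X_\Pi$, so its operator norm is one however few entries are known.

You, Fu and He [13] solve (1.1) by their Lagrangian-PPA based contraction method (L-PPA). It has two proximal parameters $r,s>0$, whose reciprocals are the step sizes, and a relaxation factor $\gamma\in[1,2)$. Its predictor can be computed in the primal-dual or the dual-primal order, and [13] gives the same guarantees for both when $rs\ge\frac12\|A^TA\|$. As in [13], every run below starts from zero, and the stopping test is

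$$\|(X^k-M)_\Pi\|\le\epsilon\|M_\Pi\|.\tag{1.2}$$

We ask how small $rs$ may be and what is gained by reducing it. The answer depends on the order.

* If $rs>1/4$, both orders need $\Omega(\|M\|/\|M_\Pi\|)$ iterations to reach relative error $1/2$, on every instance (Theorem 3.1).
* If $rs\le1/4$ and $12r\|M_\Pi\|_2\le1$, the primal-dual method never fills in a missing entry (Theorem 3.2).
* Let $M$ be incoherent with rank $n^{o(1)}$, let the nonzero singular values of $rM$ lie between a positive constant and $n^{o(1)}$, and let entries be sampled with probability $p\ge n^{-1+\nu}$. If $rs/p$ is a constant above $1/4$, then with high probability the dual-primal method reaches any relative error $\epsilon\ge n^{-c}$ in $O(\log(1/\epsilon))$ iterations (Theorem 5.3). Under a stronger condition, still with $rs$ of order $p$, the restriction on $\epsilon$ disappears (Theorem 5.4).
* The threshold $p/4$ cannot be lowered (Theorem 3.3).

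Section 2 recalls the methods and the related work. Section 3 contains the lower bounds. Section 4 estimates the predictor under sampling, and Section 5 derives the convergence rate. Section 6 compares the two orders on random instances.

## 2 Preliminaries of L-PPA and the Motivation

The Lagrangian function of (1.1) is $\|X\|_*-\langle\lambda,X-M\rangle$, with $\lambda$ supported on $\Pi$. From $u^k=(X^k,\lambda^k)$, L-PPA takes one proximal step in each variable to obtain a predictor $\tilde u^k$, and then corrects it.

Our theorems are stated in the original variables. In the algorithmic formulas, lemmas and proofs we replace $(X,M,\lambda)$ by $(rX,rM,\sqrt{rs}\,\lambda)$, which makes the norm used in [13] a multiple of the Euclidean norm. Put

$$\beta=(rs)^{-1/2},\qquad KX=\beta X_\Pi,$$

and let $\mathcal S$ replace each singular value $\sigma$ of a matrix by $\max(\sigma-1,0)$. Omitting the index $k$, the primal-dual order computes

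$$\tilde X=\mathcal S(X+K\lambda),\quad\tilde\lambda=\lambda-K(\tilde X-M),\quad d_X=X-\tilde X+K(\lambda-\tilde\lambda),\tag{2.1}$$

and the dual-primal order computes

$$\tilde\lambda=\lambda-K(X-M),\quad\tilde X=\mathcal S(X+K\tilde\lambda),\quad d_X=X-\tilde X.\tag{2.2}$$

In both cases $d_\lambda=K(\tilde X-M)$ and $d=(d_X,d_\lambda)$. The corrections (4.14) and (4.18) of [13] read

$$u^{k+1}=u^k-t_kd^k,\qquad t_k=\gamma\alpha_k^*,\qquad\alpha_k^*=\frac{\langle u^k-\tilde u^k,d^k\rangle}{\|d^k\|^2}.\tag{2.3}$$

In either order $d_X=S-K\tilde\lambda$ for some $S\in\partial\|\tilde X\|_*$, and $d=0$ exactly when $u$ is a saddle point. Substitution gives

$$\alpha^*=1\mp\frac{\langle Kd_X,d_\lambda\rangle}{\|d\|^2},\tag{2.4}$$

with the minus sign for (2.1) and the plus sign for (2.2). Moreover, for any $u^\circ$,

$$\|u^{k+1}-u^\circ\|^2=\|u^k-u^\circ\|^2-2t_k\langle d^k,\tilde u^k-u^\circ\rangle-\gamma(2-\gamma)(\alpha_k^*)^2\|d^k\|^2.\tag{2.5}$$

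By (2.4), $|\alpha^*-1|\le\beta/2$, so the contraction argument of [13] remains valid for $rs>\frac14\|A^TA\|$. This constant goes back to the analysis of He and Yuan [9]. For the Chambolle–Pock method [5] and its variants, the condition $rs>\|A^TA\|$ has been relaxed to $rs>\frac34\|A^TA\|$ [8, 10]. None of these conditions improves as the sampling ratio $p$ decreases.

Larger steps are used in practice. Cai, Candès and Shen [3] prove convergence of singular value thresholding for steps below $2$, but compute with $1.2/p$ on the basis of a near-isometry heuristic. The closest work to ours is that of Xu and He [12], who add backtracking to the present prediction-correction scheme. They initialize the dual-primal version from the average eigenvalue of $A^TA$, and the primal-dual version from that of $AA^T$. For (1.1) these averages are $|\Pi|/n^2$ and $1$, so their choice anticipates our two scales. Their analysis, however, allows $rs$ to return to the order of $\|A^TA\|$.

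Linear rates are known for other methods. Colbrook [6] obtains one for a restarted primal-dual method, with a dimension-dependent constant for (1.1). Agarwal, Negahban and Wainwright [1] analyze gradient methods through restricted, rather than global, smoothness. Ding and Chen [7] justify the step $1/p$ for nonconvex projected gradient descent with known rank. They need fewer samples than we do, and show by a leave-one-out argument that the iterates stay incoherent.

Our starting point is (2.4). In the dual-primal order, $d_X$ is a combination of low-rank predictors, and sampling should shrink its norm by the factor $\sqrt p$. In the primal-dual order, $d_X$ contains a term supported on $\Pi$, which sampling does not shrink. To prove the first assertion we also have to keep the iterates incoherent. We do so by interpolation in $\ell_q$ norms, which is unaffected by the dependence of $\alpha_k^*$ on the whole sample.

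## 3 Lower Bounds for the Two Orders

The results of this section are deterministic.

**Theorem 3.1.** *Let $rs>1/4$. For every $M$ and $\Pi$, and in either order,*

$$\|X^k\|\le48k\|M_\Pi\|,\qquad\|\tilde X^k\|\le300(k+1)\|M_\Pi\|.$$

*In particular, $\|X^k-M\|\le\frac12\|M\|$ requires $k\ge\|M\|/(96\|M_\Pi\|)$.*

*Proof.* Here $\beta<2$ and $0<t_k<4$. Let $\mu=\|KM\|\le2\|M_\Pi\|$. Since $\|\mathcal S(Z)\|\le\|Z\|$ and $1+2\sqrt5<6$, both (2.1) and (2.2) give

$$\|\tilde\lambda\|\le6\|u\|+\mu,\qquad\|\tilde X\|\le6\|u\|+2\mu.$$

Furthermore, $\langle d,\tilde u\rangle=\|\tilde X\|_*-\langle KM,\tilde\lambda\rangle\ge-\mu\|\tilde\lambda\|$. Taking $u^\circ=0$ in (2.5), we get

$$\|u^{k+1}\|^2\le\|u^k\|^2+8\mu(6\|u^k\|+\mu)\le(\|u^k\|+24\mu)^2.$$

Thus $\|u^k\|\le24k\mu$, and both bounds follow. □

The second bound also applies to the ergodic average in [13], which is a convex combination of predictors.

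**Theorem 3.2.** *Let $rs\le1/4$ and $12r\|M_\Pi\|_2\le1$. Then, for all $k$, the primal-dual method has $\tilde X^k=0$ and $X^k=c_kM_\Pi$ with $0\le c_k\le4$.*

*Proof.* Suppose that $X=(\beta-w)KM$, $\lambda=\tau KM$ and $\tilde X=0$. Then $d=(-wKM,-KM)$, and the next iterate has the same form. We therefore study the recursion

$$w_{k+1}=(1-t_k)w_k,\quad\tau_{k+1}=\tau_k+t_k,\quad t_k=\gamma\,\frac{w_k^2-\beta w_k+1}{1+w_k^2},\tag{3.1}$$

with $w_0=\beta$ and $\tau_0=0$. Since $\beta\ge2$, the numerator has roots $0<w_-\le1\le w_+$, and

$$w_{k+1}-w_\pm=(w_k-w_\pm)\Big(1-\gamma\,\frac{w_k(w_k-w_\mp)}{1+w_k^2}\Big).\tag{3.2}$$

We claim that $w_k>w_-$ and $|w_k-w_+|\le w_-$. This is true for $k=0$. If it is true for $k$, the last factor in (3.2) lies in $(-1,1)$ for the upper signs. For the lower signs it is at least $1-\gamma w_-/2>0$. This proves the claim.

The claim gives $\max(w_-,\beta-2w_-)\le w_k\le\beta$. Since $w_-\le2/\beta$, the number $\xi_k=1-w_k/\beta$ satisfies

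$$0\le\xi_k\le\min(2/3,\,4/\beta^2).$$

Summing $t_j\le-\log(1-t_j)$ yields $\tau_k\le-\log(1-\xi_k)\le2\xi_k$. On the other hand, (3.1) gives

$$(\beta-w_{j+1})^2-(\beta-w_j)^2=2t_j-\tfrac2\gamma t_j^2(1+w_j^2)+t_j^2w_j^2\le2t_j,$$

so $\tau_k\ge0$.

If $\tilde X^j=0$ for all $j<k$, then in the scaled variables $X^k=\xi_k\beta^2M_\Pi$ and

$$\|X^k+K\lambda^k\|_2=(\xi_k+\tau_k)\beta^2\|M_\Pi\|_2\le12\|M_\Pi\|_2\le1.$$

Hence $\tilde X^k=0$, and induction completes the proof. □

Let $J$ be the matrix of all ones and $G=J_\Pi$. The next theorem limits the dual-primal order. Its second part shows that the failure need not be confined to one exceptional scale.

**Theorem 3.3.** *Let $\hat p=|\Pi|/n^2$, and consider the dual-primal method.*

*(i) If $rs\le\hat p/4$, there is a multiple $M$ of $J$, with $s<\|M_\Pi\|_2\le2s$, for which $u^k=0$ for all $k$.*

*(ii) Let $rs<\hat p/4$. Suppose that every row and column of $G$ has $\hat pn$ ones, and that the second singular value of $G$ is at most $rsn$. Then, for all $M$ in an open interval of multiples of $J$, we have $\|X^k-M\|\ge\frac12\|M\|$ for all $k$.*

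*Proof.* (i) Put $Z=K^2M$, which is $M_\Pi/s$ in the original variables. Then $\tilde X^0=\mathcal S(Z)$, and the numerator of $\alpha_0^*$ is

$$\|\tilde X^0\|^2-\langle Z,\tilde X^0\rangle+\|KM\|^2=rs\|Z\|^2-\|\mathcal S(Z)\|_*.$$

Let $Z$ range over the positive multiples of $G$. The numerator is positive when $\|Z\|_2=1$. When $\|Z\|_2=2$, the bound $\|G\|_2\ge\hat pn$ shows that it is at most $4rs/\hat p-1\le0$. Thus it vanishes at some scale in the stated range, and there $u^1=u^0$.

(ii) Put $\kappa=\sqrt{\hat p/(rs)}>2$, and write

$$M=\sigma J/n,\qquad X=\xi J/n,\qquad\lambda=yG/(n\sqrt{\hat p}).$$

The dual predictor has coordinate $\tilde y=y-\kappa(\xi-\sigma)$, and $K\tilde\lambda=\kappa\tilde y\,G/(\hat pn)$. The matrix $G/(\hat pn)-J/n$ has zero row and column sums and spectral norm at most $\kappa^{-2}$. Therefore $\tilde X=(\xi+\kappa\tilde y-1)J/n$ as long as

$$\xi+\kappa\tilde y>1,\qquad|\tilde y|<\kappa.\tag{3.3}$$

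In this region $d$ has coordinates $d_1=1-\kappa\tilde y$ and $d_2=\kappa(\xi-d_1-\sigma)$. With $w=-d_1/d_2$, one iteration gives

$$d^+=d-t\begin{pmatrix}\kappa^2&-\kappa\\\kappa(1-\kappa^2)&\kappa^2\end{pmatrix}d,\qquad t=\gamma\,\frac{w^2-\kappa w+1}{1+w^2},$$

and hence

$$w^+=\Phi(w):=\frac{w-t\kappa(\kappa w+1)}{1-t\kappa((\kappa^2-1)w+\kappa)}.$$

Let $\omega\in(0,1)$ solve $\omega+\omega^{-1}=\kappa$. Then $\Phi(\omega)=\omega$ and

$$\Phi'(\omega)=1+t'(\omega)\,\kappa\big((\kappa^2-1)\omega^2-1\big)=1-\gamma(1-\omega^4)\in(-1,1).$$

For $\sigma=\sigma_*:=1/(\kappa\omega)$, the origin has $\tilde y=1/\omega$ and $d=(-\omega^{-2},\omega^{-3})$. So it satisfies (3.3), and $w_0=\omega$.

For $\sigma$ near $\sigma_*$, the sequence $w_k$ converges geometrically to $\omega$, and $\sum_k|t_k|=O(|\sigma-\sigma_*|)$. Consequently $d^k$ stays bounded and $\|u^k\|=O(|\sigma-\sigma_*|)$, uniformly in $k$. Thus (3.3) persists, and the assertion follows. □

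## 4 The Predictor under Sampling

Fix $\gamma\in[1,2)$, $\kappa\in(0,2)$, $\sigma_0>0$ and $\nu\in(0,1]$, and consider a sequence of instances with $n\to\infty$. We write $a\lesssim b$ for $a\le n^{o(1)}b$. Constants in $O(\cdot)$ depend only on $\gamma,\kappa,\sigma_0$. All asymptotic estimates are uniform in $k$ and in the arbitrary matrices occurring in the lemmas, and all assertions are for sufficiently large $n$.

For a sampling parameter $p\in(0,1]$, put

$$\delta=n^{-\nu/2},\qquad E=G/p-J,\qquad\mathcal RZ=Z_\Pi/p=Z+E\circ Z,$$

where $\circ$ is the entrywise product. In the original variables, our assumptions are as follows.

* **(A1)** $M=U\Sigma V^T$ is a compact singular value decomposition of rank $\ell\lesssim1$. The columns of $U,V$ satisfy $\|U_i\|_\infty,\|V_i\|_\infty\lesssim n^{-1/2}$.
* **(A2)** $rs=p/\kappa^2$, and the nonzero singular values of $rM$ lie between $\sigma_0$ and $n^{o(1)}$.
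* **(A3)** Each row and column of $G$ has at most $2pn$ ones, $\|E\|_2\lesssim n\delta$, and $\|E(V_i\circ V_j)\|_\infty+\|E^T(U_i\circ U_j)\|_\infty\lesssim\delta$ for all $i,j$.

The condition $\kappa<2$ means $rs>p/4$.

**Lemma 4.1.** *Assume (A1), and let entries be observed independently with probability $p\ge n^{-1+\nu}$. Then (A3) holds with probability tending to one.*

*Proof.* We use Bernstein's inequality [11, Theorem 1.6]. If $B_i$ are independent centered $N\times N$ matrices with $\|B_i\|_2\le R$, and both $\sum\mathbb EB_iB_i^T$ and $\sum\mathbb EB_i^TB_i$ have spectral norm at most $\varsigma$, then

$$\Pr\big(\|\textstyle\sum B_i\|_2\ge t\big)\le2N\exp\big(-t^2/(2\varsigma+2Rt/3)\big).$$

For the row and column counts, take $N=R=1$ and $t=\varsigma=pn$. For $E$, take $N=n$, $R=1/p$ and $\varsigma=n/p$. For each entry of $E(V_i\circ V_j)$ or $E^T(U_i\circ U_j)$, take $N=1$ and $R,\varsigma\lesssim1/(pn)$. In the last two cases choose $t=(\sqrt\varsigma+R)\log^2n$. Since $1/(pn)\le\delta^2$, a union bound proves the lemma. □

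From now on (A1)–(A3) are assumed, and the arguments are deterministic. Let $P_1=I-UU^T$ and $P_2=I-VV^T$. Every matrix decomposes as

$$Z=U(U^TZV)V^T+Z_LV^T+UZ_R^T+Z_\perp,\tag{4.1}$$

where $Z_L=P_1ZV$, $Z_R=P_2Z^TU$ and $Z_\perp=P_1ZP_2$. These three blocks vanish for $Z=M$. The map $\mathcal TZ=Z-Z_\perp$ is the tangent space projection of [4], and

$$\|\mathcal TZ\|^2\le\|ZV\|^2+\|Z^TU\|^2.\tag{4.2}$$

To measure how concentrated a matrix is, set

$$q=32/\nu,\qquad m=n^{1/q}=\delta^{-1/16},\qquad\eta=\delta^{2/q}\ge1/m.$$

For a vector or matrix $B$ with $n$ rows, define

$$|B|_q=n^{1/2-1/q}\Big(\sum_j\|\mathrm{row}_jB\|^q\Big)^{1/q}.$$

Then $\|B\|\le|B|_q$, every row has norm at most $m|B|_q/\sqrt n$, and $|BC|_q\le|B|_q\|C\|_2$.

For an $n\times n$ matrix $Z$, let $\|Z\|_{(q)}$ be the larger of the $\ell_q\to\ell_q$ norms of $Z$ and $Z^T$. We also put

$$h(Z)=|Z_L|_q+|Z_R|_q,\qquad\|Z\|_\sharp=\|Z\|+\|\mathcal R^{1/2}Z\|,$$

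$$\|Z\|_\pi=\inf\Big\{\sum_i|a_i|_q|b_i|_q\ \Big|\ Z=\sum_ia_ib_i^T\Big\}.$$

We have $\|Z\|_2\le\|Z\|_{(q)}\le\|Z\|_\pi$ and $\|Z\|_*\le\|Z\|_\pi$; the first inequality follows by bounding the spectral radius of $Z^TZ$. If $B$ has $l$ columns, then $|ZB|_q\le l\|Z\|_{(q)}|B|_q$. Finally, (A1) gives $|U|_q,|V|_q\lesssim1$, and hence $\|P_1\|_{(q)},\|P_2\|_{(q)}\lesssim1$.

**Lemma 4.2.** *For every $Z\in\Re^{n\times n}$, we have $\|Z\|_\sharp\lesssim m\|Z\|_\pi$ and*

$$h(E\circ Z)\lesssim\delta\|Z\|+\eta\,h(Z)+m^2\|Z_\perp\|_\pi,\tag{4.3}$$

$$\|E\circ Z\|_{(q)}\lesssim\eta\|Z\|+m^2\big(h(Z)+\|Z_\perp\|_\pi\big),\tag{4.4}$$

$$\|\mathcal{TR}Z-Z\|+\big|\,\|\mathcal R^{1/2}Z\|-\|Z\|\,\big|\le o(1)\|Z\|+3\|Z_\perp\|_\sharp.\tag{4.5}$$

*Proof.* The absolute row and column sums of $E$ are at most $3n$. The Riesz–Thorin theorem therefore gives

$$\|E\|_{(q)}\le\|E\|_2^{2/q}(3n)^{1-2/q}\lesssim n\eta.$$

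Since $E\circ ab^T=\mathrm{Diag}(a)\,E\,\mathrm{Diag}(b)$, it follows that

$$\|E\circ U_iV_j^T\|_{(q)}\lesssim\eta,\qquad\|E\circ W\|_{(q)}\lesssim m^2\|W\|_\pi\quad\text{for all }W.\tag{4.6}$$

Together with (4.1), this proves (4.4). It also proves the first assertion, because $\|\mathcal R^{1/2}Z\|^2\le\|Z\|^2+\|Z\|_*\|E\circ Z\|_2$.

Next, for any vector $a$,

$$(E\circ aV_i^T)V_j=a\circ E(V_i\circ V_j),\qquad(E\circ aV_i^T)^TU_j=V_i\circ E^T(a\circ U_j).\tag{4.7}$$

In the norm $|\cdot|_q$, these vectors are $\lesssim\delta|a|_q$ and $\lesssim\eta|a|_q$, respectively. The transposed estimates hold for $U_ib^T$. Use the first estimate and its transpose for the first term of (4.1), both estimates for the next two terms, and (4.6) for $Z_\perp$. This proves (4.3).

In the Euclidean norm, both vectors in (4.7) are $\lesssim\delta\|a\|$. By (4.2), the operator $\mathcal{TRT}-\mathcal T$ thus has norm $\lesssim\delta$. Hence $\|\mathcal R^{1/2}\mathcal TZ\|=(1+o(1))\|\mathcal TZ\|$ and, by taking adjoints, $\|\mathcal{TR}Z_\perp\|\le2\|\mathcal R^{1/2}Z_\perp\|$. Writing $Z=\mathcal TZ+Z_\perp$ gives (4.5). □

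The near-isometry on the tangent space used here is due to Candès and Recht [4]. For its derivation from a spectral gap, compare [2].

**Lemma 4.3.** *Let $\theta=2\ell\|Z_\perp\|_{(q)}\le1/2$ and $\tilde X=\mathcal S(Z)$. There are symmetric matrices $0\preceq\Theta,\Theta'\preceq I_\ell$ such that*

$$|\tilde X_L-Z_L\Theta|_q+|\tilde X_R-Z_R\Theta'|_q\le2\theta\,h(Z).\tag{4.8}$$

*Moreover,*

$$\|\tilde X_\perp\|_\pi\le8\ell\,h(Z)^2,\qquad\|\tilde X_\perp\|_\sharp\le5m\,h(Z)\|\tilde X-M\|.\tag{4.9}$$

*Proof.* If $\tilde X=0$, take $\Theta=\Theta'=0$. Otherwise write $\tilde X=\tilde U(D-I)\tilde V^T$, where $D$ contains the singular values of $Z$ that exceed one. There are at most $2\ell$ of them, because $\mathcal TZ$ has rank at most $2\ell$ and $\|Z_\perp\|_2<1$. The singular vector equations give

$$P_1\tilde UD=Z_LV^T\tilde V+Z_\perp P_2\tilde V,\qquad P_2\tilde VD=Z_RU^T\tilde U+Z_\perp^TP_1\tilde U.\tag{4.10}$$

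Let $\zeta=|P_1\tilde UD|_q+|P_2\tilde VD|_q$. Since $D\succeq I$, we obtain $\zeta\le h(Z)+\theta\zeta$, and so $\zeta\le2h(Z)$.

Multiply the first equation of (4.10) on the right by $(I-D^{-1})\tilde V^TV$, and the second by $(I-D^{-1})\tilde U^TU$. This gives (4.8) with

$$\Theta=V^T\tilde V(I-D^{-1})\tilde V^TV,\qquad\Theta'=U^T\tilde U(I-D^{-1})\tilde U^TU.$$

The factorization $\tilde X_\perp=P_1\tilde U(D-I)(P_2\tilde V)^T$ gives $\|\tilde X_\perp\|_\pi\le2\ell\zeta^2$.

We also have $\tilde X_\perp=(P_1\tilde U)C$ with $C=\tilde U^T(\tilde X-M)P_2$. Thus each entry in column $j$ of $\tilde X_\perp$ has square at most $4m^2h(Z)^2\|C_j\|^2/n$. Summing over all entries, and then over the at most $2pn$ observed entries of each column, we get

$$\|\tilde X_\perp\|_\sharp\le(2+2\sqrt2)\,m\,h(Z)\|C\|.$$

Since $\|C\|\le\|\tilde X-M\|$, (4.9) follows. □

**Lemma 4.4.** *For any $\tilde X$ and $S\in\partial\|\tilde X\|_*$, the matrix $f=\mathcal TS-UV^T$ satisfies*

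$$\langle f,\tilde X-M\rangle\ge\frac{\sigma_0}4\|f\|^2.$$

*Proof.* We have $f=S-(UV^T+S_\perp)$ and $\|UV^T+S_\perp\|_2\le1$. Hence $\langle f,\tilde X\rangle\ge0$. Since $\|S\|_2\le1$, it follows from (4.2) that

$$\|f\|^2\le\|SV-U\|^2+\|S^TU-V\|^2\le4\sum_i(1-U_i^TSV_i).$$

Finally, $-\langle f,M\rangle=\sum_i\sigma_i(M)(1-U_i^TSV_i)$. Each term is nonnegative, and $\sigma_i(M)\ge\sigma_0$ in the scaled variables. □

## 5 Convergence Rate of the Dual-Primal Method

By (A2), $K^2=\kappa^2\mathcal R$. Therefore $K\lambda^k=\mathcal RY^k$, where $Y^0=0$, and the method becomes

$$\tilde Y^k=Y^k-\kappa^2(X^k-M),\qquad\tilde X^k=\mathcal S(X^k+\tilde Y^k+E\circ\tilde Y^k),\tag{5.1a}$$

$$X^{k+1}=X^k-t_k(X^k-\tilde X^k),\qquad Y^{k+1}=Y^k-t_k\kappa^2(\tilde X^k-M).\tag{5.1b}$$

We measure the error by

$$v^k=\big(X^k-M,\ (\mathcal{TR}Y^k-UV^T)/\kappa\big),\qquad e_k=\|v^k\|,$$

and the loss of incoherence by

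$$\phi_k=|(X_L^k,\,Y_L^k/\kappa)|_q+|(X_R^k,\,Y_R^k/\kappa)|_q+m^3\big(\|X_\perp^k\|_\pi+\|Y_\perp^k\|_\pi\big).$$

In the first two terms the blocks are placed side by side. Initially $\phi_0=0$ and $e_0\le C_0\|M\|$, where $C_0=\sqrt{1+(\kappa\sigma_0)^{-2}}$.

We call step $k$ *regular* if

$$e_k>0,\qquad\|X_\perp^k\|_\sharp\le\delta^{1/4}e_k,\qquad\|\tilde X_\perp^k\|_\sharp\le\delta^{1/3}\|\tilde X^k-M\|.\tag{5.2}$$

One identity will be applied first to whole matrices and then to single rows. For $x,z,\tilde x$ in an inner product space, put

$$y=(1-\kappa^2)x+\kappa z,\qquad g=(g_1,g_2)=(x-\tilde x,\ \kappa\tilde x).\tag{5.3}$$

Expanding both sides shows that

$$\langle g,(x,z)\rangle=\|g\|^2+\kappa\langle g_1,g_2\rangle+\langle y-\tilde x,\tilde x\rangle.\tag{5.4}$$

**Lemma 5.1.** *There is $\rho=\rho(\gamma,\kappa,\sigma_0)\in(0,1)$ such that every regular step satisfies*

$$|\alpha_k^*-1|\le\kappa/2+o(1),\qquad\|\tilde X^k-M\|\le4e_k,\qquad e_{k+1}\le\rho e_k.$$

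*In particular, $0<t_k<4$. If $\kappa\le1$, then also*

$$e_{k+1}\ge\big(1-t_k(3\kappa+4/\sigma_0)-o(1)\big)e_k.\tag{5.5}$$

*Proof.* Write $v^k=(x,z)$, $\tilde x=\tilde X^k-M$ and $e=e_k$, and use the notation (5.3). Apply Lemma 4.4 to $S=X^k+\mathcal R\tilde Y^k-\tilde X^k$. By (4.5) and (5.2),

$$f=\mathcal T(x-\tilde x)+\kappa z-\kappa^2\mathcal{TR}x=y-\tilde x+o(e+\|\tilde x\|).$$

Since $\langle f,\tilde x\rangle\ge0$ and $\|y\|\le\sqrt{13}\,e$, we get $\|\tilde x\|\le\|y\|+o(e)\le4e$. Thus

$$f=y-\tilde x+o(e),\qquad\|f\|\le4\|\tilde x\|/\sigma_0.\tag{5.6}$$

It follows that $\|g\|=O(e)$. Conversely, $\tilde x$, $x$ and $f$ are $O(\|g\|)$, so solving (5.6) for $z$ gives $e=O(\|g\|)$.

The actual direction is $d^k=(x-\tilde x,K\tilde x)$. By (4.5) and polarization,

$$\|d^k\|^2=\|g\|^2+o(e^2),\qquad\langle Kd_X^k,d_\lambda^k\rangle=\kappa\langle g_1,g_2\rangle+o(e^2).$$

Hence (2.4) gives $\alpha_k^*=\hat\alpha+o(1)$, where

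$$\hat\alpha=1+\kappa\langle g_1,g_2\rangle/\|g\|^2\in[1-\kappa/2,\,1+\kappa/2].$$

Next, (5.1b) and (4.5) give $v^{k+1}=v^k-t_kg+o(e)$, while (5.4) and (5.6) give $\langle g,v^k\rangle\ge\hat\alpha\|g\|^2-o(e^2)$. Therefore

$$e_{k+1}^2\le e^2-\gamma(2-\gamma)(1-\kappa/2)^2\|g\|^2+o(e^2).$$

Since $e=O(\|g\|)$, this proves the contraction.

If $\kappa\le1$, then $\|y\|\le e$, so $\|\tilde x\|\le(1+o(1))e$. From $g_1=f+\kappa^2x-\kappa z+o(e)$ we obtain $\|g\|\le(4/\sigma_0+3\kappa+o(1))e$, which yields (5.5). □

**Lemma 5.2.** *Suppose that steps $0,\dots,k-1$ are regular and $\phi_k\le\delta^{1/2}$. Then the last inequality in (5.2) holds. If step $k$ is also regular, then*

$$\phi_{k+1}\le(\Gamma+\sqrt\eta)\phi_k+\delta^{7/8},\qquad\Gamma=1+\frac8{2-\kappa}.\tag{5.7}$$

*When $t_k\le2-\kappa$, the constant $\Gamma$ may be replaced by $1$.*

*Proof.* Lemma 5.1 and (5.1b) give $\|X^k\|\le\|M\|+e_0$ and $\|Y^k\|\le64e_0/(1-\rho)$. Thus $\|\tilde Y^k\|\lesssim1$. By the definition of $\phi_k$, we also have $h(\tilde Y^k)=O(\phi_k)$ and $\|\tilde Y_\perp^k\|_\pi=O(\phi_k/m^3)$. Since $1/m\le\eta$ and $m^2\phi_k\le\delta^{3/8}\le\eta$, Lemma 4.2 yields

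$$h(E\circ\tilde Y^k)\lesssim\delta+\eta\phi_k,\qquad\|E\circ\tilde Y^k\|_{(q)}\lesssim\eta.$$

The argument $Z$ of $\mathcal S$ in (5.1a) therefore satisfies $h(Z)\lesssim\delta+\phi_k$ and $\|Z_\perp\|_{(q)}\lesssim\eta$. So Lemma 4.3 applies with $\theta\lesssim\eta$. As $m\,h(Z)\lesssim\delta^{7/16}$, it proves the first assertion. It also gives

$$m^3\|\tilde X_\perp^k\|_\pi+\big|\tilde X_L^k-\big((1-\kappa^2)X_L^k+Y_L^k\big)\Theta\big|_q\lesssim\delta+\eta\phi_k,\tag{5.8}$$

and the same estimate for the $R$-blocks with $\Theta'$.

Now let step $k$ be regular. Take a row $(x,z)$ of $(X_L^k,Y_L^k/\kappa)$, and use (5.3) with $\tilde x=y\Theta$. Apart from the error in (5.8), the update (5.1b) sends this row to $(x,z)-t_kg$. Because $0\preceq\Theta\preceq I$, the last term of (5.4) is nonnegative, and

$$\langle g,(x,z)\rangle\ge(1-\kappa/2)\|g\|^2.$$

Hence the norm of the row grows by a factor of at most $\Gamma$ when $0<t_k<4$, and does not grow when $0<t_k\le2-\kappa$. The $R$-blocks behave in the same way.

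Finally,

$$X_\perp^{k+1}=(1-t_k)X_\perp^k+t_k\tilde X_\perp^k,\qquad Y_\perp^{k+1}=Y_\perp^k-t_k\kappa^2\tilde X_\perp^k,$$

and $|1-t_k|$ is at most $\Gamma$ or $1$ in the two respective cases. Adding these estimates, the total error term is $\lesssim\delta+\eta\phi_k$. For large $n$ it is at most $\delta^{7/8}+\sqrt\eta\,\phi_k$. □

**Theorem 5.3.** *Assume (A1)–(A3), with any fixed $\kappa\in(0,2)$ and $\gamma\in[1,2)$. There are constants $C=C(\gamma,\kappa,\sigma_0)$ and $c=c(\gamma,\kappa,\sigma_0,\nu)>0$ with the following property for all large $n$. For every $\epsilon\in[n^{-c},1/2]$, the dual-primal method meets the test (1.2) within $C\log(1/\epsilon)$ iterations, and the first iterate meeting it satisfies*

$$\|X^k-M\|\le2\epsilon\|M\|.$$

*Proof.* Choose $C$ so that, for each $\epsilon\le1/2$, some integer $k_\epsilon\le C\log(1/\epsilon)$ satisfies $C_0\rho^{k_\epsilon}\le\epsilon/2$. Then choose $c\le\nu/10$ so small that $(\Gamma+1)^{Cc\log n}\le\delta^{-1/4}$. Let $k^*$ be the first index with $e_k\le\epsilon\|M\|/2$, or $\infty$ if there is none.

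We show by induction, for $k\le\min(k^*,k_\epsilon)$, that all steps before $k$ are regular and

$$\phi_k\le\big((\Gamma+1)^k-1\big)\delta^{7/8}\le\delta^{5/8}.\tag{5.9}$$

This holds for $k=0$. By Lemma 4.2 we have $\|X_\perp^k\|_\sharp\lesssim\phi_k/m^2$, so (5.9) implies $\|X_\perp^k\|_\sharp\le\delta^{1/2}$. If $k<\min(k^*,k_\epsilon)$, then

$$e_k>\sigma_0n^{-c}/2\ge\delta^{1/4}.$$

Together with Lemma 5.2, this makes step $k$ regular. Then (5.7) gives (5.9) for $k+1$.

Lemma 5.1 now implies $k^*\le k_\epsilon$. For every $k\le k^*$, applying (4.5) to $X^k-M$ and to $M$ gives

$$\frac{\|(X^k-M)_\Pi\|}{\|M_\Pi\|}=(1+o(1))\frac{\|X^k-M\|}{\|M\|}+o(\epsilon).$$

Thus (1.2) holds at $k^*$, and any iterate with $k\le k^*$ that satisfies (1.2) has relative error at most $2\epsilon$. □

**Theorem 5.4.** *Assume (A1)–(A3) and*

$$\gamma+7\kappa+8/\sigma_0<2.\tag{5.10}$$

*For all large $n$, the dual-primal method converges to a saddle point, and*

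$$\|X^k-M\|\le C_0\rho^k\|M\|\qquad\text{for all }k\ge0,$$

*where $C_0$ and $\rho<1$ depend only on $\gamma,\kappa,\sigma_0$.*

*Proof.* We show by induction that every step is regular and $\phi_k\le\delta^{1/2}$. For $k=0$ this follows from Lemma 5.2. Suppose it holds up to $k$. By Lemma 5.1 and (5.10), for $j\le k$,

$$t_j\le\gamma+\kappa<2-\kappa,\qquad|1-t_j|\le\gamma-1+\kappa.$$

By (5.5), $e_{k+1}\ge(1-6\kappa-8/\sigma_0)e_k>0$. The strict inequality (5.10) then yields

$$\|X_\perp^{k+1}\|_\sharp\le\big((\gamma-1+\kappa)\delta^{1/4}+8\delta^{1/3}\big)e_k\le\delta^{1/4}e_{k+1}.$$

It remains to bound $\phi_{k+1}$. Let $k_1=\lceil\log^2n\rceil$. For $j\le\min(k+1,k_1)$, Lemma 5.2 with $\Gamma$ replaced by $1$ gives

$$\phi_j\le k_1(1+\sqrt\eta)^{k_1}\delta^{7/8}\le\tfrac12\delta^{1/2}.$$

If $k+1>k_1$, then (5.1b) and Lemma 5.1 give

$$\|X^{k+1}-X^{k_1}\|+\|Y^{k+1}-Y^{k_1}\|=O(\rho^{k_1}e_0),$$

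which is smaller than every fixed power of $1/n$. The expression defining $\phi$ is a seminorm of $(X,Y)$, bounded by a fixed power of $n$ times $\|X\|+\|Y\|$. Hence $\phi_{k+1}\le\delta^{1/2}$ in this case too. By Lemma 5.2, step $k+1$ is regular.

The rate now follows from Lemma 5.1. Since $\|d^k\|=O(e_k)$, the sequence $u^k$ converges. By continuity $d=0$ at its limit, which is therefore a saddle point. □

**Remark 5.5.** Condition (5.10) holds, for example, with $\gamma=1$, $r=30/\sigma_\ell(M)$ and $rs=100p$. We have not optimized these constants.

## 6 Comparison of the Two Orders

We now combine the bounds, in the original variables.

**Corollary 6.1.** *Let $M$ satisfy (A1), and let entries be observed independently with probability $p\in[n^{-1+\nu},n^{-\nu}]$, where $0<\nu\le1/2$. Choose $r$ so that the nonzero singular values of $rM$ lie between $\sigma_0$ and $n^{o(1)}$. Each of the following holds with probability tending to one.*

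*(i) For every $s$ with $rs>1/4$, both orders need at least $p^{-1/2}/100$ iterations to reach relative error $1/2$.*

*(ii) For every $s$ with $rs\le1/4$, all primal-dual iterates have relative error $1-o(1)$.*

*(iii) If $rs/p$ is a fixed constant above $1/4$, the dual-primal method reaches any relative error $\epsilon\in[2n^{-c},1/2]$ in $O(\log(1/\epsilon))$ iterations, with $c$ as in Theorem 5.3.*

*Proof.* By Lemma 4.1 we may assume (A3). Then (4.5) gives $\|M_\Pi\|=(1+o(1))\sqrt p\,\|M\|$, and (i) follows from Theorem 3.1. Also $r\|M_\Pi\|_2\lesssim\sqrt p$, so $r\|M_\Pi\|_2\to0$ and Theorem 3.2 gives (ii). Part (iii) follows from Theorem 5.3. □

**Remark 6.2.** Theorem 5.3 cannot be extended to any fixed $\kappa>2$. Under random sampling, $\hat p=(1+o(1))p$ and $\|G\|_2=(1+o(1))pn$ with probability tending to one. Theorem 3.3(i) then supplies a multiple of $J$ that satisfies (A1)–(A3) with $\sigma_0=1/(2\kappa^2)$, and on which the method never moves.

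Failure on an interval of scales also occurs within (A1)–(A3). Let $G$ be the incidence matrix of a projective plane of order $N$. It has $pn=N+1$ ones in each row and column, and second singular value $\sqrt N$. For multiples of $J$ it satisfies (A3) with $\nu=1/2$, and Theorem 3.3(ii) applies for large $N$.

**Remark 6.3.** Two questions are left open. For $rs$ just above $p/4$, we prove recovery only down to relative error $n^{-c}$; convergence of the infinite sequence is proved under (5.10). Also, our interpolation argument uses $pn\ge n^\nu$ and does not cover polylogarithmic $pn$.

## References

[1] A. Agarwal, S. Negahban and M.J. Wainwright, Fast global convergence of gradient methods for high-dimensional statistical recovery, *Annals of Statistics* 40 (2012) 2452–2482.

[2] S. Bhojanapalli and P. Jain, Universal matrix completion, in *Proceedings of the 31st International Conference on Machine Learning*, 2014.

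[3] J.F. Cai, E.J. Candès and Z.W. Shen, A singular value thresholding algorithm for matrix completion, *SIAM Journal on Optimization* 20 (2010) 1956–1982.

[4] E.J. Candès and B. Recht, Exact matrix completion via convex optimization, *Foundations of Computational Mathematics* 9 (2009) 717–772.

[5] A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *Journal of Mathematical Imaging and Vision* 40 (2011) 120–145.

[6] M.J. Colbrook, WARPd: A linearly convergent first-order method for inverse problems with approximate sharpness conditions, arXiv:2110.12437, 2021.

[7] L. Ding and Y. Chen, Leave-one-out approach for matrix completion: Primal and dual analysis, arXiv:1803.07554, 2018.

[8] B.S. He, F. Ma, S.J. Xu and X.M. Yuan, A generalized primal-dual algorithm with improved convergence condition for saddle point problems, arXiv:2112.00254, 2021.

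[9] B.S. He and X.M. Yuan, Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective, *SIAM Journal on Imaging Sciences* 5 (2012) 119–149.

[10] Y. Li and M. Yan, On the improved conditions for some primal-dual algorithms, arXiv:2201.00139, 2022.

[11] J.A. Tropp, User-friendly tail bounds for sums of random matrices, *Foundations of Computational Mathematics* 12 (2012) 389–434.

[12] S.J. Xu and B.S. He, Adaptive primal dual hybrid gradient algorithms based on average spectrum for saddle point problems, arXiv:2603.00644, 2026.

[13] Y.F. You, X.L. Fu and B.S. He, Lagrangian-PPA based contraction methods for linearly constrained convex optimization, *Pacific Journal of Optimization* 10 (2014) 199–213.
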